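\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}

\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\V{\mathcal{V}}
\def\ZZ{\mathcal{Z}}
\def\OO{\mathcal{O}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Oscillations in nearly homogeneous loss networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the loss network with mobile customers of Antunes \emph{et al.}~\cite{AFRT}, all nodes receive the same traffic. Its mean field limit has a Lyapunov function, which Tibi~\cite{Tibi} explained in terms of relative entropy. It is shown that an arbitrarily small difference between the arrival rates at two types of nodes can destroy this structure.

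Any $C^1$ vector field on a ball of $\R^d$ that points inward on the boundary is, up to a $C^1$-small error and a rescaling of space and time, the limiting dynamics of such a network on an invariant disc attracting all trajectories. The capacity and the number of classes depend on the field and on the error, and are very large. In one example the equilibrium point is unique, yet the invariant distributions converge to the occupation measure of a periodic orbit.

Finally, with two types of nodes, an attracting periodic orbit is shown to be possible for three classes of customers and impossible for two.
\end{abstract}

\maketitle

\section{Introduction}

The performance of a large loss network is usually computed from a fixed point equation. Each node is treated as an Erlang queue, whose load is adjusted to the traffic produced by the other nodes. A mean field limit gives a meaning to this procedure, the fixed points being the equilibrium points of the limiting dynamical system. For them to describe the network in the long run, one also needs to know that trajectories settle down. This is seldom easy to prove; see Martirosyan and Robert~\cite{MR} for an account of the difficulties.

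The network of Antunes, Fricker, Robert and Tibi~\cite{AFRT} is one of the few for which the matter is understood. Customers of several classes move between identical nodes of finite capacity. The limit can have several stable points, but it has an explicit Lyapunov function, so that trajectories and invariant distributions accumulate on the set of equilibrium points. Tibi~\cite{Tibi} identified this function, near a stable point, with the quasipotential of a modified process. She also found the reason for its existence (Proposition~4.1 of~\cite{Tibi}): relative entropy can be corrected into a Lyapunov function whenever the load of each class at a typical node is a function of the density of that class. Budhiraja \emph{et al.}~\cite{BDFR} placed such constructions in the wider setting of locally Gibbs systems. Puhalskii~\cite{Puhalskii} proved the large deviation principle assumed in~\cite{Tibi}, and derived from it metastability and the large deviations of the invariant distribution.
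\medskip

The question addressed here is whether these results extend to nodes that are not quite identical. Suppose that there are two types of nodes, differing only by their external arrival rates. The load of a class at any node is still an affine function of the density of that class alone. Only the constant term now depends on the type.

The answer is negative in a strong sense. Theorem~\ref{thm:main} starts from any $C^1$ vector field on a ball that points inward on the boundary. It provides a network whose mean field limit is attracted, from every initial state, to a disc on which the dynamics is a rescaled $C^1$ approximation of that field. The proportions of the two types can be prescribed, and the ratios of their arrival rates can be taken as close to $1$ as desired. Limit cycles and chaotic attractors therefore occur. No bound on the relative inhomogeneity, if it is to hold for all capacities, can ensure the existence of a Lyapunov function.

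This is an existence result. The capacities used are enormous, and the prescribed motion is slow and takes place in a small part of the state space. Nothing is claimed about networks of realistic size.

Section~\ref{sec:stoch} draws the consequences for the finite network. Each trapping region of the prescribed dynamics holds the process for a time exponential in the number of nodes, so that a metastable regime need not be an equilibrium point. Theorem~\ref{thm:inv} gives a network whose fixed point equation has exactly one solution, although its invariant distributions concentrate on a periodic orbit. Section~\ref{sec:classes} determines the least number of classes for which an attracting periodic orbit can exist. It is three, whereas two classes are enough for multistability~\cite{AFRT}.
\medskip

Periodic mean field limits are known for other kinds of networks. Rybko, Shlosman and Vladimirov~\cite{RSV} construct one for a closed queueing network. Bena\"{\i}m and Le Boudec~\cite{BLB} point out that a unique fixed point need not describe the stationary regime, and Cho, Le Boudec and Jiang~\cite{CLJ} give an example of this in a backoff protocol with two types of stations. For the present model, neither a periodic orbit nor a realization theorem seems to have been known.

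The first theorem of the latter kind is probably that of Smale~\cite{Smale} on competing species. The method of prescribing Taylor polynomials on a center manifold is the one used by Pol\'a\v cik~\cite{Polacik} for parabolic equations. The use of Gaussian quadrature to flatten a mean field potential goes back to Ellis and Newman~\cite{EN}. The work to be done here is to obtain enough freedom from a model in which no function can be chosen, and where customers interact through a single capacity constraint.

The model is described in Section~\ref{sec:model}. Section~\ref{sec:red} contains a reduction used in all the examples, and the main construction is in Section~\ref{sec:main}.

\section{Mean field limit, Lyapunov function}\label{sec:model}

\subsection{Two types of nodes}
The network has $N$ nodes of integer capacity $C$ and $K$ classes of customers. A customer of class $k$ needs $A_k\le C$ units of capacity, so that the state of a node lies in
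\[ \X=\Big\{n\in\N^K:\ \sum_k A_kn_k\le C\Big\}. \]
Each node has a type $s\in\{1,2\}$. The proportion of nodes of type $s$ tends to $p_s>0$ as $N\to\infty$. These two numbers are arbitrary and are fixed throughout. Set $\sigma_1=\sqrt{p_2/p_1}$ and $\sigma_2=-\sqrt{p_1/p_2}$, so that
\begin{equation}\label{eq:sigma}
\sum_s p_s\sigma_s=0,\qquad \sum_s p_s\sigma_s^2=1 .
\end{equation}

Class $k$ customers arrive from outside at each node of type $s$ at rate $\lambda_k^s>0$. Each of them completes its service at rate $\mu_k>0$, and moves at rate $\gamma_k\ge0$ to a node chosen uniformly among the $N-1$ others. A customer that does not fit in the node it reaches is lost. All clocks are exponential and independent. A class is called \emph{mobile} if $\gamma_k>0$ and \emph{fixed} otherwise. Fixed classes are only a step in the constructions, and all classes are mobile in the final examples.

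The vector of all rates is denoted by $\vartheta$. The network is \emph{homogeneous} if $\lambda^1=\lambda^2$, which is the model of~\cite{AFRT,Tibi}. It is \emph{$\eta$-homogeneous} if $|\lambda_k^1/\lambda_k^2-1|<\eta$ for every $k$.

Let $Y^N(t)$ be the pair formed by the empirical distributions of the nodes of each type. It is an irreducible Markov process on a finite subset of $\Y=\mathcal P(\X)^2$, with invariant distribution $\pi^N$. For $y=(y^1,y^2)\in\Y$, the density of class $k$ is
\[ m_k(y)=\sum_s p_s\sum_{n\in\X}n_k\,y^s_n . \]
Let $L^s_m$ be the generator of the loss queue on $\X$ with arrival rates $\lambda^s_k+\gamma_km_k$ and service rates $\mu_k+\gamma_k$. It is reversible with respect to the Erlang distribution
\[ \nu_\rho(n)=\frac1{Z(\rho)}\frac{\rho^n}{n!},\qquad\text{with loads}\quad \rho_k=\rho_k^s(m)=\frac{\lambda_k^s+\gamma_km_k}{\mu_k+\gamma_k}, \]
where $\rho^n=\prod_k\rho_k^{n_k}$ and $n!=\prod_kn_k!$. Recall that the mean of $n_k$ under $\nu_\rho$ equals $\rho_k\,\partial\log Z/\partial\rho_k$ and is at most $\rho_k$.

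The mean field limit is the semiflow $(\Phi_t)$ on $\Y$ given by
\begin{equation}\label{eq:ode}
\dot y=\V(y),\qquad \V(y)^s=y^sL^s_{m(y)}\quad(s=1,2).
\end{equation}
Its trajectories lie in the interior of $\Y$ at positive times, by irreducibility. Its equilibrium points are the solutions of the fixed point equations $y^s=\nu_{\rho^s(m(y))}$.

The process $Y^N$ has jumps of size $O(1/N)$ at total rate $O(N)$, and its drift tends uniformly to the polynomial field $\V$. The exponential form of the fluid limit theorem (see~\cite{DN}) thus applies. For any $T,\theta>0$ there is $c>0$ such that, for large $N$ and all initial states $y$,
\begin{equation}\label{eq:conc}
\P_y\Big(\sup_{t\le T}|Y^N(t)-\Phi_ty|>\theta\Big)\le e^{-cN}.
\end{equation}

\subsection{The homogeneous case}\label{subsec:hom}
When $\lambda^1=\lambda^2=\lambda$, the Lyapunov function of~\cite{AFRT} takes the form
\[ g(y)=\sum_sp_s\sum_{n}y^s_n\log(n!\,y^s_n)-\sum_k\int_0^{m_k(y)}\log\frac{\lambda_k+\gamma_kx}{\mu_k+\gamma_k}\,dx . \]
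Indeed, with $\rho=\rho(m(y))$, the derivative $\partial g/\partial y_n^s$ is $p_s\log(y^s_n/\nu_\rho(n))$ plus a term independent of $n$. As in~\cite{Tibi}, the derivative of $g$ along~\eqref{eq:ode} is then a sum of entropy dissipations, and is negative unless $y^1=y^2=\nu_\rho$. Giving the two types different capacities would not affect this argument. What matters is that they have the same loads.

Suppose moreover that the equilibrium point $y^*$ is unique. Then all trajectories converge to $y^*$, which is the unique minimum of $g$. The convergence is uniform, by Dini's theorem applied to $g\circ\Phi_t$. Hence for any open neighborhood $\OO$ of $y^*$ there is $T$ such that
\begin{equation}\label{eq:absorb}
\Phi_t(\Y)\subset\Phi_T(\Y)\subset\OO\qquad(t\ge T).
\end{equation}
By compactness of $\Y$, this remains true for all $\vartheta$ close enough to the given one, homogeneous or not.

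\section{Critical equilibria, reduction}\label{sec:red}

Consider a homogeneous network with rates $\vartheta^*$, whose mobile classes are $1,\dots,\kappa$. Let $y^*=(\nu,\nu)$ be an equilibrium point and $m^*=m(y^*)$. For $k\le\kappa$, set
\[ \ell_k=\sqrt{m^*_k+\lambda_k/\gamma_k},\qquad x_k(y)=\frac{m_k(y)-m_k^*}{\ell_k},\qquad \chi_k(n)=\frac{n_k-m_k^*}{\ell_k}. \]
These quantities are kept unchanged when the rates are perturbed. Call $y^*$ \emph{$d$-critical} if the covariance matrix of $\chi$ under $\nu$ is diagonal, with its first $d$ entries equal to $1$ and the others, if any, equal to $1/2$. In that case write $x=(u,v)\in\R^d\times\R^{\kappa-d}$.

As long as the classes $k>\kappa$ remain fixed, the generators depend on $y$ only through $x$. Denote the pair of generators by $L_x$, the pair of their Erlang distributions by $\nu_x$, and set
\[ G(x,\vartheta)=x(\nu_x)-x . \]
The fixed point equation is $G=0$. At $\vartheta^*$ the load of class $k$ is proportional to $1+x_k/\ell_k$, so that
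\begin{equation}\label{eq:DG}
\frac{\partial\nu_x}{\partial x_k}\Big|_{x=0}=(\nu\chi_k,\nu\chi_k),\qquad D_xG(0,\vartheta^*)=\Cov_\nu(\chi)-I .
\end{equation}

The function $G$ involves only Erlang distributions. The next proposition shows that it nevertheless governs the motion near a critical equilibrium. Part (iii) is an explicit form of the relation between center manifold and Lyapunov--Schmidt reductions, for which see~\cite{CG}.

\begin{prop}\label{prop:red}
Assume that $y^*$ is $d$-critical. There are $C^3$ maps $h(u,\vartheta)$ and $f(u,\vartheta)$, defined near $(0,\vartheta^*)$, with values in the interior of $\Y$ and in $\R^d$ respectively, that have the following properties.

(i) $h(0,\vartheta^*)=y^*$, $u(h(u,\vartheta))=u$ and $\V(h)=(D_uh)f$.

(ii) There are a neighborhood $\OO$ of $y^*$ and $c>0$ such that, for $\vartheta$ near $\vartheta^*$ and as long as a solution of~\eqref{eq:ode} stays in $\OO$, the functions $u=u(y)$ and $w=y-h(u,\vartheta)$ satisfy
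\[ |w(t)|\le c\,e^{-t/c}|w(0)|,\qquad|\dot u-f(u,\vartheta)|\le c\,|w| . \]

(iii) If the classes $k>\kappa$ remain fixed, then for $(u,v,\vartheta)$ near $(0,0,\vartheta^*)$,
\[ f(u,\vartheta)=\Gamma(u,v,\vartheta)\,G(u,v,\vartheta). \]
Here $\Gamma$ is a $C^1$ function with values in the $d\times\kappa$ matrices, and $\Gamma(0,0,\vartheta^*)=(\Theta^{-1},0)$ for a symmetric positive definite $d\times d$ matrix $\Theta$.
\end{prop}

\begin{proof}
(i) Write tangent vectors to $\Y$ as $(\nu\varphi^1,\nu\varphi^2)$, where each $\varphi^s$ has mean zero under $\nu$. Use the scalar product
\[ \langle\varphi,\psi\rangle_\nu=\sum_sp_s\sum_n\nu(n)\varphi^s(n)\psi^s(n), \]
and identify $\chi_k$ with $(\chi_k,\chi_k)$. The linear part $\hat x=(\hat u,\hat v)$ of $x$ is then given by $\hat x_k=\langle\chi_k,\varphi\rangle_\nu$. Since $\nu_xL_x=0$,
\begin{equation}\label{eq:V}
\V(y)=(y-\nu_{x(y)})L_{x(y)} .
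\end{equation}
By~\eqref{eq:DG} and reversibility, the linearization of $\V$ at $(y^*,\vartheta^*)$ is $L_0S$, where
\[ S\varphi=\varphi-\sum_k\langle\chi_k,\varphi\rangle_\nu\,\chi_k . \]
On the space considered, $L_0$ is self-adjoint and negative definite. By criticality, $S$ is positive semidefinite, with kernel spanned by $\chi_1,\dots,\chi_d$. Now $L_0S$ is conjugate to $-(-L_0)^{1/2}S(-L_0)^{1/2}$. It is therefore diagonalizable, its kernel is that of $S$, and its other eigenvalues are negative.

Add the equation $\dot\vartheta=0$, regarding $\V$ as a polynomial in $(y,\vartheta)$. The center manifold theorem~\cite{Carr} gives a locally invariant $C^3$ manifold through $(y^*,\vartheta^*)$, tangent there to the generalized kernel of the linearization. As $\hat u$ is an isomorphism from $\ker S$ onto $\R^d$, this manifold is the graph of a function $h$ of $(u,\vartheta)$, and $\partial h/\partial u_j=\nu\chi_j$ at $(0,\vartheta^*)$. Setting $f=\hat u(\V(h))$ gives (i).

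(ii) The vector $w$ lies in $\ker\hat u$, and by (i),
\[ \dot w=(I-D_uh\,\hat u)\big(\V(h+w)-\V(h)\big)=\mathcal B(y,\vartheta)\,w \]
for a continuous family $\mathcal B$ of endomorphisms of $\ker\hat u$. At $(y^*,\vartheta^*)$, the first factor is the projection onto $\ker\hat u$ along $\ker S$. So the eigenvalues of $\mathcal B(y^*,\vartheta^*)$ are the negative eigenvalues of $L_0S$. In a suitable Euclidean norm, all nearby matrices are then uniformly dissipative, which gives the first bound. The second follows from $\dot u=\hat u(\V(h+w))$.

(iii) Let $W=v(h(u,\vartheta))$ and $x=(u,W)$. Right multiplication by $L_x$ is invertible on tangent vectors. By (i) and~\eqref{eq:V},
\[ \nu_x-h=\big((D_uh)f\big)(-L_x)^{-1}. \]
Applying $\hat x$ gives $G(u,W,\vartheta)=M_1f$, where $M_1(u,\vartheta)$ is a $\kappa\times d$ matrix of class $C^2$. Its entries at $(0,\vartheta^*)$ are $\langle\chi_k,(-L_0)^{-1}\chi_j\rangle_\nu$. The upper $d\times d$ block $\Theta$ of this matrix is symmetric and positive definite. Next,
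\[ G(u,v,\vartheta)=M_1f+M_2(v-W),\qquad M_2=\int_0^1D_vG\big(u,W+t(v-W),\vartheta\big)\,dt . \]
By~\eqref{eq:DG}, at $(0,0,\vartheta^*)$ the square matrix $(M_1,M_2)$ equals
\[ \begin{pmatrix}\Theta&0\\ \ast&-\frac12I\end{pmatrix}. \]
It is invertible near this point, and $\Gamma$ consists of the first $d$ rows of its inverse.
\end{proof}

\section{Networks with prescribed dynamics}\label{sec:main}

A homogeneous network is first built whose unique equilibrium point is highly degenerate. Its arrival rates are then perturbed so as to prescribe a Taylor polynomial of $G$. In the first two subsections, $d\ge1$ and an odd integer $q\ge3$ are given.

\subsection{A flat potential}

\begin{prop}\label{prop:flat}
There are finitely supported probability measures $\beta_1,\dots,\beta_{2d}$ on $\R$, each with at least $q+2$ atoms, such that the functions
\[ U_k(x)=\log\int e^{xz}\beta_k(dz)-\frac{x^2}2 \]
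satisfy $xU_k'(x)<0$ for $x\ne0$ and, for some $c_0>0$,
\[ U_k'(x)=-c_0x^q+O(x^{q+1})\quad(k\le d),\qquad U_k'(x)=-\frac x2+O(x^2)\quad(k>d). \]
\end{prop}

\begin{proof}
Let $\varpi_n$ be the Gauss--Hermite measure with $n$ atoms. It is the spectral measure, at the first basis vector, of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. Its odd moments vanish. Its moment $a_j$ of order $2j$ is the sum, over Dyck paths of length $2j$ and height at most $n-1$, of the product of the heights from which the down steps start. Let each up step open a pair and each down step close one of the open pairs. One sees that $a_j$ counts the pairings of $\{1,\dots,2j\}$ in which at most $n-1$ pairs are open at any time.

Deleting the pair that contains $1$ shows that $a_{j+1}\le(2j+1)a_j$. Equality holds for $j<n-1$, since all pairings are then allowed, and it fails for $j=n-1$. Hence
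\[ \int(x-z)e^{xz}\varpi_n(dz)=\sum_{j\ge0}\frac{(2j+1)a_j-a_{j+1}}{(2j+1)!}\,x^{2j+1} \]
has non-negative coefficients and begins in degree $2n-1$. For $n=1$ it equals $x$. Since
\[ U_k'(x)=-\int(x-z)e^{xz}\beta_k(dz)\Big/\int e^{xz}\beta_k(dz), \]
one can take $\beta_k=\frac12(\varpi_{(q+1)/2}+\varpi_{q+2})$ for $k\le d$ and $\beta_k=\frac12(\varpi_1+\varpi_{q+2})$ for $k>d$.
\end{proof}

Let $\beta$ be the product of the $\beta_k$, with support $\mathcal S\subset\R^{2d}$, and let $U(x)=\sum_kU_k(x_k)$. Fix an integer $a$ such that $|z_k|\le a-1$ on $\mathcal S$.

\subsection{A homogeneous network realizing this potential}\label{subsec:base}
For a large integer $\ell\ge16a$, define for $k=1,\dots,2d$
\[ \ell_k=\Big\lceil\ell\exp\Big(2\sum_{j<k}\ell_j^2\Big)\Big\rceil,\qquad R_k=\frac{\ell_k^2}2,\qquad A_k=\prod_{j<k}(2a\ell_j), \]
and take $C=2\prod_{j\le2d}(2a\ell_j)$. There are $2d$ mobile classes, with requirements $A_k$ and rates
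\[ \gamma_k=\mu_k=1,\qquad\lambda_k=\ell_k^2-a\ell_k . \]
Writing $m_k=\ell_k(a+x_k)$, their loads are $\rho_k=R_k(1+x_k/\ell_k)$. The equilibrium point will be at $x=0$, so this agrees with the notation of Section~\ref{sec:red}. In this subsection the vectors $n$, $A$ and $\rho$ refer to the mobile classes only.

For $z\in\mathcal S$, let $n^z_k=\lfloor\ell_k(a+z_k)\rfloor$ and $c_z=\langle A,n^z\rangle$. As $n^z_k\le2a\ell_k-1$,
\begin{equation}\label{eq:radix}
\sum_{j<k}A_jn^z_j<A_k\qquad\text{and}\qquad c_z<C/2 .
\end{equation}
Add one fixed class for each $z\in\mathcal S$, with requirement $C-c_z$, service rate $1$ and arrival rate $Hb_z\,n^z!/R^{n^z}$. The positive numbers $H$ and $b_z$ are chosen below. A node holds at most one fixed customer. Most nodes will hold one, and mobile customers will then fill the remaining room $c_z$ in the configuration $n^z$.

The partition function of a node is $H\ZZ(x;b)$, where
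\begin{equation}\label{eq:Z}
\ZZ(x;b)=\frac1H\sum_{\langle A,n\rangle\le C}\frac{\rho^n}{n!}+\sum_{z\in\mathcal S}b_z\Big(\frac\rho R\Big)^{n^z}\big(1+e_z(\rho)\big)
\end{equation}
and
\[ e_z(\rho)=\sum_{\langle A,n\rangle\le c_z,\ n\ne n^z}\frac{n^z!}{n!}\,\rho^{\,n-n^z}. \]
The mean of $n_k$ is $(\ell_k+x_k)\,\partial_k\log\ZZ$, so that
\begin{equation}\label{eq:Ghom}
G_k(x)=\Big(1+\frac{x_k}{\ell_k}\Big)\partial_k(\log\ZZ-E),\qquad E(x)=\sum_k\int_0^{x_k}\frac{a+t}{1+t/\ell_k}\,dt .
\end{equation}
In what follows, the \emph{jet} of a function of $x$ is its Taylor polynomial of degree $q+1$ at $0$.

\begin{prop}\label{prop:base}
The parameters $\ell$, $H$ and $b$ can be chosen so that:

(i) the jet of $\log\ZZ(\,\cdot\,;b)$ is that of $E+U$;

(ii) the affine map sending $b'\in\R^{\mathcal S}$ to the jet of $\ZZ(\,\cdot\,;b')$ is onto;

(iii) the network has exactly one equilibrium point, which lies at $x=0$ and is $d$-critical.
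\end{prop}

\begin{proof}
The $e_z$ are first bounded on $\Omega=\{\rho\in\mathbb C^{2d}:R_k/2\le|\rho_k|\le4R_k\}$. Let $n$ occur in $e_z$, and let $k$ be the last index at which it differs from $n^z$. By~\eqref{eq:radix}, $n_k<n_k^z$. On $\Omega$ one has $n^z_j/|\rho_j|\le8a/\ell_j\le1/2$ for every $j$. Summing freely over the $n_j$ with $j<k$ gives
\begin{equation}\label{eq:ez}
|e_z(\rho)|\le\sum_k\Big(\prod_{j<k}e^{|\rho_j|}\Big)\sum_{i\ge1}\Big(\frac{8a}{\ell_k}\Big)^i\le\sum_k\frac{16a}{\ell_k}\exp\Big(2\sum_{j<k}\ell_j^2\Big)\le\frac{32ad}{\ell}.
\end{equation}
For each $\ell$, take $H$ so large that, on $\Omega$ and for every $z$, the first term of~\eqref{eq:Z} has modulus at most $|(\rho/R)^{n^z}|/(\ell C)$.

As $\ell\to\infty$, locally uniformly in $x\in\mathbb C^{2d}$ and in $b$,
\[ \ZZ(x;b)\longrightarrow\ZZ_\infty(x;b)=\sum_zb_z\exp\sum_k(a+z_k)x_k,\qquad e^{E+U}\longrightarrow\ZZ_\infty(x;\beta). \]
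The convergence extends to all derivatives, by Cauchy's formula. No non-zero polynomial of degree at most $q+1$ vanishes on $\mathcal S$, since $\mathcal S$ is a product of sets with at least $q+2$ points. The linear map sending $b$ to the jet of $\ZZ_\infty(\,\cdot\,;b)$ is therefore onto. This gives (ii) for large $\ell$, with a right inverse that remains bounded. Consequently there is a vector $b$, tending to $\beta$ and hence positive, for which $\ZZ$ and $e^{E+U}$ have the same jet. This is (i).

By (i) and~\eqref{eq:Ghom}, $G(0)=0$ and $D_xG(0)$ is the Hessian of $U$ at $0$. In view of~\eqref{eq:DG}, $x=0$ is a $d$-critical equilibrium point.

Consider now any equilibrium point. From $m_k\le\rho_k=(\lambda_k+m_k)/2$ one gets $m_k\le\lambda_k$, and so $R_k/2\le\rho_k\le2R_k$. Given that a customer of class $z$ is present, the mean of $n_k-n^z_k$ is at most the value of $e_z$ with $\rho_k$ doubled, because $i\le2^i$ for all integers $i$. This is $O(1/\ell)$ by~\eqref{eq:ez}. The probability that no fixed customer is present is $O(1/(\ell C))$, and $n_k\le C$ always. Thus $0\le m_k\le(2a-1)\ell_k+O(1/\ell)$, and $x$ lies in the cube $[-a,a]^{2d}$.

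On this cube $\langle x,\nabla U\rangle\le-c|x|^{q+1}$ for some $c>0$ independent of $\ell$, by Proposition~\ref{prop:flat}. The function $\log\ZZ-E-U$ has zero jet and tends to $0$ on the cube with all its derivatives. Its gradient is thus at most $o(1)|x|^{q+1}$. For large $\ell$, it follows that $\langle x,\nabla(\log\ZZ-E)\rangle<0$ at every non-zero point of the cube. Uniqueness follows from~\eqref{eq:Ghom}.
\end{proof}

\subsection{Unequal arrival rates}
Let $B$ be the closed unit ball of $\R^d$. A vector field $F$ on $B$ is \emph{inward} if $\langle\xi,F(\xi)\rangle<0$ for $|\xi|=1$.

\begin{thm}\label{thm:main}
Let $F_0$ be an inward $C^1$ vector field on $B$, and let $\eta>0$. There exist an $\eta$-homogeneous network with all classes mobile, an inward field $\tilde F$ with $\|\tilde F-F_0\|_{C^1(B)}<\eta$, a number $\tau>0$, a $C^3$ embedding $\iota$ of $B$ into the interior of $\Y$, and a map $\Pi:\Y\to\R^d$, such that:

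(i) $\Pi_k(y)$ is an affine function of the density $m_k(y)$, and $\Pi\circ\iota$ is the identity;

(ii) $\iota$ maps the solutions of $\dot\xi=\tau\tilde F(\xi)$ to solutions of~\eqref{eq:ode};

(iii) there are $T,c>0$ such that, for all $y\in\Y$ and $t\ge T$,
\[ \Pi(\Phi_ty)\in B\qquad\text{and}\qquad\big|\Phi_ty-\iota(\Pi(\Phi_ty))\big|\le c\,e^{-t/c}. \]
\end{thm}

\begin{proof}
\emph{Step 1: a polynomial field.} Take an inward polynomial field $F_1$ within $\eta/4$ of $F_0$ in $C^1(B)$. Choose $\theta>0$ such that $\langle\xi,F_1(\xi)\rangle<0$ for $1\le|\xi|\le1+2\theta$. For a large odd integer $r>\deg F_1$, the field
\[ F(\xi)=F_1(\xi)-\Big(\frac{|\xi|}{1+\theta}\Big)^{r-1}\xi \]
is within $\eta/2$ of $F_0$ in $C^1(B)$, and $\langle\xi,F(\xi)\rangle<0$ for all $|\xi|\ge1$.

Let $\vartheta^*$ be the network of Proposition~\ref{prop:base} with $q=r+2$, and let $h,f,\Gamma,\Theta$ be given by Proposition~\ref{prop:red}. These data are now fixed, and constants may depend on them. Since $\Theta$ is positive definite, there are $\varrho>1$ and $c_1>0$ such that
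\begin{equation}\label{eq:far}
\langle\xi,\Theta F(\xi)\rangle\le-c_1|\xi|^{r+1}\qquad(|\xi|\ge\varrho).
\end{equation}

\emph{Step 2: the perturbation.} Let $\eps>0$ be small and $\delta=\eps^3$. For $u\in\R^d$ near $0$ and $k\le d$, define
\begin{gather*}
P(u)=\delta^r\,\Theta F(u/\delta),\qquad V_k(u)=\frac{\eps^2P_k(u)}{1+u_k/\ell_k},\\
\Delta_k(u)=-\frac{\ell_{d+k}+V_k(u)}{\eps}\Big(U_{d+k}'\big(V_k(u)\big)+\eps^2u_k\Big).
\end{gather*}
The polynomial $P$ has bounded coefficients, and $|P(u)|=O((|u|+\delta)^r)$. On a fixed neighborhood of $0$, $V$ is $O(\eps^2)$ and $\Delta$ is $O(\eps)$, and so is each of their derivatives.

At the nodes of type $s$, replace $\lambda_k$ by $\lambda_k+\eps\sigma_s\ell_k$ for $d<k\le2d$, and replace $b$ by a vector $b^s$. The logarithm of the partition function of these nodes, up to the constant $\log H$, becomes
\[ \Psi^s(u,v)=\log\ZZ(u,\,v+\eps\sigma_s\mathbf 1;\,b^s),\qquad\mathbf 1=(1,\dots,1). \]
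Choose $b^s$ so that $\Psi^s$ has the same jet as
\begin{equation}\label{eq:jet}
E(x)+U(x)+\eps^2\langle u,v\rangle+\sigma_s\langle v,\Delta(u)\rangle .
\end{equation}
After exponentiation, this is an affine system of equations for $b^s$. It differs by $O(\eps)$ from the system of Proposition~\ref{prop:base}, which is onto and is solved by $b$. It thus has a solution $b^s=b+O(\eps)$. The resulting rates satisfy $\vartheta=\vartheta^*+O(\eps)$, so the network is $\eta$-homogeneous for small $\eps$.

\emph{Step 3: the function $G$.} At a node of type $s$, the mean of $n_k$ under $\nu_x$ is $(\ell_k+x_k+\eps\sigma_s1_{\{k>d\}})\,\partial_k\Psi^s$. Average over $s$, using~\eqref{eq:sigma} and~\eqref{eq:jet}. For $k\le d$ this gives
\begin{align*}
G_k&=\Big(1+\frac{u_k}{\ell_k}\Big)\big(U_k'(u_k)+\eps^2v_k\big)+O(|x|^{q+1}),\\
G_{d+k}&=\Big(1+\frac{v_k}{\ell_{d+k}}\Big)\big(U_{d+k}'(v_k)+\eps^2u_k\big)+\frac{\eps}{\ell_{d+k}}\Delta_k(u)+O(|x|^{q+1}).
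\end{align*}
The remainders have derivatives $O(|x|^q)$. These bounds are uniform in $\eps$, since the derivatives of $\Psi^s$ and of~\eqref{eq:jet} are bounded near $0$ uniformly in $\eps$.

The term in $\Delta_k$ has no counterpart in $G_k$, and this is where the gradient form~\eqref{eq:Ghom} is lost. At $v=V(u)$, it cancels the first term of $G_{d+k}$. Writing $u^{[q]}=(u_k^q)_{k\le d}$, one is left with
\begin{equation}\label{eq:Ghat}
G(u,V(u),\vartheta)=\big(-c_0u^{[q]}+\eps^4P(u),\ 0\big)+O\big((|u|+\delta)^{q+1}\big),
\end{equation}
the remainder having derivative $O((|u|+\delta)^q)$. By Proposition~\ref{prop:red}(iii), $f(u,\vartheta)$ is obtained by multiplying~\eqref{eq:Ghat} by the matrix
\begin{equation}\label{eq:Gamma}
\Gamma(u,V(u),\vartheta)=(\Theta^{-1},0)+O(|u|+\eps),
\end{equation}
whose derivative in $u$ is bounded.

\emph{Step 4: the reduced field.} Set $\tilde F(\xi)=\eps^{-4}\delta^{-r}f(\delta\xi,\vartheta)$. Since $\eps^{-4}\delta^{q-r}=\eps^2$, relations~\eqref{eq:Ghat} and~\eqref{eq:Gamma} give $\tilde F=F+O(\eps)$ in $C^1(\varrho B)$. For small $\eps$, therefore,
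\begin{equation}\label{eq:near}
\|\tilde F-F_0\|_{C^1(B)}<\eta\qquad\text{and}\qquad\langle u,f(u,\vartheta)\rangle<0\quad(\delta\le|u|\le\varrho\delta).
\end{equation}
For $|u|\ge\varrho\delta$, one has $|P(u)|=O(|u|^r)$, and $\langle u,P(u)\rangle\le-c_1|u|^{r+1}$ by~\eqref{eq:far}. The same two relations then give, for some $c_2>0$,
\[ \langle u,\Theta f(u,\vartheta)\rangle\le-\big(c_2-O(|u|+\eps)\big)\big(|u|^{q+1}+\eps^4|u|^{r+1}\big). \]
Hence there is $r_0>0$, independent of $\eps$, such that for small $\eps$
\begin{equation}\label{eq:mid}
\langle u,\Theta f(u,\vartheta)\rangle<0\qquad(\varrho\delta\le|u|\le r_0).
\end{equation}

\emph{Step 5: global attraction.} Shrink the neighborhood $\OO$ of Proposition~\ref{prop:red}(ii) so that it is open and $|u|<r_0$ on it. The equilibrium point of $\vartheta^*$ is unique, so~\eqref{eq:absorb} holds for small $\eps$. Fix an $\eps$ for which~\eqref{eq:absorb}, \eqref{eq:near} and~\eqref{eq:mid} all hold. These conditions are open in $\vartheta$. They remain true when the fixed classes are given small positive rates $\gamma_z$. Let $\vartheta$ now denote this final network, and define $\tilde F$ from it as above.

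Take $\iota(\xi)=h(\delta\xi,\vartheta)$, $\Pi=u/\delta$ and $\tau=\eps^4\delta^{r-1}$. Then (i) and (ii) follow from Proposition~\ref{prop:red}(i). After a time independent of the initial state, every trajectory remains in $\OO$. There $w$ decays exponentially and $\dot u=f(u,\vartheta)+O(|w|)$. After a further bounded time, the error is smaller than the margins in the strict inequalities~\eqref{eq:near} and~\eqref{eq:mid}. From then on, $\langle u,\Theta u\rangle$ decreases at a rate bounded below until $|u|\le\varrho\delta$. Next $|u|^2$ does the same until $|u|\le\delta$, and $u$ cannot leave $\delta B$ afterwards. This proves (iii).
\end{proof}

\begin{remark}
If $F_0$ has a hyperbolic periodic orbit, so has $\tilde F$ for small $\eta$. Then no function decreases strictly along all non-constant trajectories of~\eqref{eq:ode}.

More generally, take a smooth structurally stable flow on a closed manifold $\Sigma$, such as the geodesic flow of a compact hyperbolic surface. Embed $\Sigma$ in the interior of some ball $B$, and extend the flow to an inward field that contracts strongly in the directions normal to $\Sigma$. Normally hyperbolic manifolds persist under $C^1$-small perturbations~\cite{HPS}. For small $\eta$, the flow on $\iota(B)$ thus has an attractor on which it is topologically equivalent to the given flow.
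\end{remark}

\section{Metastability, invariant distribution}\label{sec:stoch}

Consider a network given by Theorem~\ref{thm:main}, and let $(\phi_t)$ be the semiflow of $\tau\tilde F$ on $B$. A \emph{trapping region} is an open set $D$, with closure in the interior of $B$, such that $\phi_t(\bar D)\subset D$ for $t>0$. The arguments of this section follow the usual pattern of~\cite{FW}, but the only estimate they quote is~\eqref{eq:conc}.

\begin{prop}\label{prop:meta}
Let $D$ be a trapping region and $\Lambda\subset D$ be compact. There are $\theta,c>0$ such that, for large $N$ and every initial state $y$ within $\theta$ of $\iota(\Lambda)$,
\[ \P_y\big(\Pi(Y^N(t))\in D\ \text{ for all }t\le e^{cN}\big)\ge1-e^{-cN}. \]
\end{prop}

\begin{proof}
Choose a compact set $\Lambda'\subset D$ whose interior contains $\Lambda\cup\phi_1(\bar D)$. Let $\mathcal N$ be the set of states $y$ within $2\theta'$ of $\iota(B)$ such that $\Pi(y)\in\Lambda'$. Such a state is within $O(\theta')$ of $\iota(\Pi(y))$. By continuity, $\theta'$ can be fixed so small that the following holds. If $y\in\mathcal N$ and a path stays within $\theta'$ of $\Phi_ty$ on $[0,1]$, then its image by $\Pi$ stays in $D$ and ends in $\Lambda'$.

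By Theorem~\ref{thm:main}(iii), there is an integer $T\ge1$ such that $\Phi_T(\Y)$ lies within $\theta'$ of $\iota(B)$. Take $\theta$ so small that the states within $\theta$ of $\iota(\Lambda)$ belong to $\mathcal N$, and that their trajectories stay within $\theta'$ of $\iota(B)$ up to time $T$.

Suppose that $|Y^N(j+t)-\Phi_tY^N(j)|\le\theta'$ for all $t\le T$ and all integers $j\le e^{cN}$. Then $Y^N(j)$ is within $2\theta'$ of $\iota(B)$ for these $j$. By induction $Y^N(j)\in\mathcal N$, and $\Pi(Y^N)$ stays in $D$ on $[j,j+1]$. For small $c$, this event has probability at least $1-e^{-cN}$, by~\eqref{eq:conc} and a union bound.
\end{proof}

In a homogeneous network with one equilibrium point, $\pi^N$ converges to the Dirac mass at that point~\cite{AFRT}. The next result shows that this conclusion does not extend.

\begin{thm}\label{thm:inv}
For every $\eta>0$, there is an $\eta$-homogeneous network, with all classes mobile, such that~\eqref{eq:ode} has exactly one equilibrium point and $\pi^N$ converges weakly to
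\[ \pi=\frac1{T_0}\int_0^{T_0}\delta_{y(t)}\,dt, \]
where $y(\cdot)$ is a non-constant solution of~\eqref{eq:ode} with period $T_0$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:main} with $d=2$ and $F_0(\xi)=(\frac14-|\xi|^2)\xi+(-\xi_2,\xi_1)$. This field has a hyperbolic source at $0$ and a hyperbolic periodic orbit attracting all other points, and it is structurally stable on $B$. Decreasing $\eta$ if necessary, $\tilde F$ has a single zero $\bar\xi$ and a stable periodic orbit $\Lambda$ that attracts $B\setminus\{\bar\xi\}$. Moreover $D=\{1/4<|\xi|<3/4\}$ is a trapping region containing $\Lambda$, and $\bar\xi\notin\bar D$.

By Theorem~\ref{thm:main}(iii), all equilibrium points and all invariant probability measures of $(\Phi_t)$ are carried by $\iota(B)$. So $\iota(\bar\xi)$ is the only equilibrium point. Every weak limit of $(\pi^N)$ is invariant under $(\Phi_t)$, by~\eqref{eq:conc}. It is therefore a convex combination of $\delta_{\iota(\bar\xi)}$ and of the occupation measure $\pi$ of $\iota(\Lambda)$. It remains to show that $\pi^N(\Pi\in D)\to1$.

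Let $\theta$ and $c$ be given by Proposition~\ref{prop:meta}, and let $\mathcal N_0$ be the $\theta$-neighborhood of $\iota(\Lambda)$. It is enough to find $T$ such that, for large $N$ and from any state, $\mathcal N_0$ is hit before time $T$ with probability at least $e^{-cN/2}$. Indeed, $\mathcal N_0$ is then hit before time $e^{cN}$ with probability tending to $1$, uniformly in the initial state. By the strong Markov property and Proposition~\ref{prop:meta}, the same holds for the event $\Pi(Y^N(e^{cN}))\in D$. Starting the process from $\pi^N$ gives the result.

Fix a small $\zeta>0$ and let $B_\zeta=\{\xi\in B:|\xi-\bar\xi|\ge\zeta\}$. The constants $c_1,c_2,c_3$ below do not depend on $\zeta$. After a fixed time, the process is within $\zeta$ of $\iota(B)$ with probability at least $1/2$. It is then within $c_1\zeta$ of $\iota(\xi)$ for some $\xi\in B_\zeta$.

From there, a sequence of at most $c_2\zeta N$ external arrivals and service completions leads to a state within $O(1/N)$ of $\iota(\xi)$. For small $\zeta$, the intermediate states lie in a fixed compact subset of the interior of $\Y$. On this set, each such transition has rate at least $N/c_3$, and the total jump rate is at most $c_3N$. The process thus follows the sequence with probability at least $c_3^{-2c_2\zeta N}$. Given that it does, the mean duration is at most $c_2c_3\zeta\le1/2$, so the duration is at most $1$ with probability at least $1/2$.

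Finally, the compact set $B_\zeta$ is attracted uniformly to $\Lambda$. After one more fixed time, the process is in $\mathcal N_0$ with probability at least $1/2$. The whole scenario has probability at least $c_3^{-2c_2\zeta N}/8$, which exceeds $e^{-cN/2}$ when $\zeta$ is small and $N$ is large.
\end{proof}

\section{The least number of classes}\label{sec:classes}

\subsection{Two classes}
With two classes, the network is monotone for a suitable order. The last step of the following proof is the classical argument excluding attracting cycles in monotone systems (see~\cite{Smith}).

\begin{prop}\label{prop:two}
If $K\le2$, then whatever the rates, no non-constant periodic orbit of~\eqref{eq:ode} attracts all the points of a neighborhood of itself.
\end{prop}

\begin{proof}
Write $n\preceq n'$ if $n_1\le n'_1$ and $n_2\ge n_2'$, class $2$ being ignored if $K=1$. Consider two copies of the finite network that are ordered node by node. Drive them by the same arrival processes. Attach the same service and move clocks, with the same destinations, to the $j$th class $k$ customer of each node, whenever it exists.

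If a class $1$ customer leaves a node in the lower copy, one also leaves in the upper copy. If one leaves in the upper copy only, then $n_1<n_1'$ beforehand. Likewise, each attempt to add a class $1$ customer in the lower copy is also made in the upper copy. When $n_1=n_1'$ the upper node has at least as much room, so it accepts whenever the lower one does. The same holds for class $2$ with the copies exchanged. The order is thus preserved.

Letting $N\to\infty$ shows that $\Phi_t$ preserves the stochastic order, taken type by type. This is the order defined by the cone generated by the differences $\delta_{n'}-\delta_n$, $n\preceq n'$, in either component. The cone has non-empty interior in the tangent space of $\Y$, and the linear form $m_1-m_2$ is positive on it except at $0$.

Suppose that an orbit of period $T_0$ attracts a neighborhood, and let $y$ be one of its points. It is interior to $\Y$. Choose $y'$ close to $y$ with $y'-y$ interior to the cone, so that $\Phi_ty\preceq y'$ for all small $t\ge0$. Any limit point of $(\Phi_{jT_0}y')_j$ lies on the orbit and dominates all these $\Phi_ty$. The orbit thus contains two distinct points $y''\preceq\Phi_{t_0}y''$. Then $m_1-m_2$ increases strictly along the sequence $(\Phi_{jt_0}y'')_j$. This is impossible, since the sequence returns arbitrarily close to $y''$.
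\end{proof}

\subsection{Three classes}
The example uses a $2$-critical equilibrium point, at which only the linear part of $G$ will be prescribed. The following fact on planar systems shows that this suffices.

\begin{prop}\label{prop:hopf}
Let $\Theta$ be a symmetric positive definite $2\times2$ matrix, and let $\psi$ be a cubic form on $\R^2$ whose Hessian is positive definite at some point. Set $Q=\Theta^{-1}\nabla\psi$. There is a matrix $J$ such that $\dot\xi=J\xi+Q(\xi)$ has a hyperbolic attracting periodic orbit.
\end{prop}

\begin{proof}
The linear form $\dv Q=\operatorname{tr}(\Theta^{-1}\nabla^2\psi)$ is not zero. Nor is $Q(\xi)$ always parallel to $\xi$. Otherwise $\psi$ would be constant on the ellipse $\langle\xi,\Theta\xi\rangle=1$, hence zero since it is odd. So there is $e$ such that $(e,Q(e))$ is a basis and $b=\dv Q(e)\ne0$. In this basis, $Q_1$ has no term in $\xi_1^2$, and $Q_2=\xi_1^2+b\xi_1\xi_2+b'\xi_2^2$.

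Take $J\xi=(-\xi_2,\omega^2\xi_1)$ with $\omega>0$ small. Setting $\xi=(\omega^2X,\omega^3Y)$ and multiplying time by $\omega$ gives $X'=-Y+\mathsf f$ and $Y'=X+\mathsf g$, with quadratic forms
\[ \mathsf f=O(\omega^2),\qquad\mathsf g=X^2+\omega bXY+O(\omega^2). \]
By formula (3.4.11) of~\cite{GH}, the first Lyapunov coefficient at the origin is
\[ \tfrac1{16}\big(\mathsf f_{XY}(\mathsf f_{XX}+\mathsf f_{YY})-\mathsf g_{XY}(\mathsf g_{XX}+\mathsf g_{YY})-\mathsf f_{XX}\mathsf g_{XX}+\mathsf f_{YY}\mathsf g_{YY}\big). \]
This equals $-\omega b/8+O(\omega^2)$ and is not zero. By Hopf's theorem, adding a suitable small multiple of the identity to $J$ creates a hyperbolic periodic orbit. If it is repelling, replace $J$ by $-J$. Indeed $\xi(t)\mapsto-\xi(-t)$ maps the solutions of one system to those of the other.
\end{proof}

\begin{thm}\label{thm:three}
There are a capacity $C$ and requirements $A_1,A_2,A_3$ with the following property. For every $\eta>0$, some $\eta$-homogeneous network with these three classes, all mobile, has a mean field limit with a hyperbolic attracting periodic orbit.
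\end{thm}

\begin{proof}
\emph{Step 1: an Erlang distribution with three modes.} Let $A$ be a large even integer, $\rho_1=A^{3/2}$ and $E_c=\sum_{i\le c}\rho_1^i/i!$. For $t\in[1/2,2]$, set
\[ M=A\lceil E_A\rceil,\quad C=MA,\quad(A_1,A_2,A_3)=(1,\,A,\,C-A/2),\quad\rho_2=tME_A . \]
Choose $\rho_3$ so that $n_3=1$ with probability $2/3$ under $\nu_\rho$.

As $A\to\infty$, one has $E_c\sim\rho_1^c/c!$ uniformly for $c\le2A$. In particular $\zeta=E_{2A}/E_A^2\sim(A!)^2/(2A)!$ tends to $0$. Given $n_3=1$, one has $n_2=0$ and $n_1\le A/2$, with $n_1=A/2$ with probability tending to $1$.

Given $n_3=0$, let $j=M-n_2$, so that $n_1\le jA$. The weight of the value $j$ relative to the value $0$ is $\frac{M!}{(M-j)!}\rho_2^{-j}E_{jA}$. It equals $1/t$ for $j=1$. It is always at most $2^j\zeta^{\lfloor j/2\rfloor}$, because $E_{c+c'}\le E_cE_{c'}$. It follows that the law of $(n_1/A,n_2/M)$ converges, with all its moments and uniformly in $t$, to
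\[ \frac t{3(1+t)}\,\delta_{(0,1)}+\frac1{3(1+t)}\,\delta_{(1,1)}+\frac23\,\delta_{(1/2,0)} . \]
The covariance of this law is $(1-t)/(9(1+t))$. One can therefore choose $t$, tending to $1$ as $A\to\infty$, such that $\Cov_{\nu_\rho}(n_1,n_2)=0$ exactly. For the centered coordinates $X,Y$ of the limiting law at $t=1$,
\begin{equation}\label{eq:moments}
\E X^2=\tfrac1{12},\quad\E Y^2=\tfrac29,\quad\E X^2Y=\tfrac1{18},\quad\E XY^2=0,\quad\E Y^3=\tfrac2{27}.
\end{equation}

The covariance of $n_1$ and $n_2$ has a non-zero derivative with respect to $\rho_3$ at this point. To see this, let $P_0=\nu_\rho(n_3=0)$. The covariance has the form $P_0(\kappa_0+(1-P_0)\kappa_1)$, where $\kappa_0$ and $\kappa_1$ do not depend on $\rho_3$, and $\kappa_0$ is the covariance given $n_3=0$. Given $n_3=0$, the conditional mean of $n_1$ is strictly decreasing in $n_2$, so $\kappa_0<0$. Since the covariance vanishes, $\kappa_1\ne0$, and the derivative with respect to $P_0$ is $-P_0\kappa_1\ne0$. Finally $\partial P_0/\partial\rho_3<0$.

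\emph{Step 2: a homogeneous network.} For $k=1,2$, let $m_k^*$ and $\ell_k^2$ be the mean and the variance of $n_k$ under $\nu=\nu_\rho$. As $\rho_1=o(A^2)$ and $\rho_2=o(M^2)$, one has $m^*_k\le\rho_k<\ell_k^2$ for large $A$. Thus
\[ \gamma_k=1,\qquad\lambda_k=\ell_k^2-m_k^*,\qquad\mu_k=\ell_k^2/\rho_k-1\qquad(k=1,2) \]
are positive rates. Complete them by $\gamma_3=0$, $\mu_3=1$ and $\lambda_3=\rho_3$. For this network $\vartheta^*$, $(\nu,\nu)$ is a $2$-critical equilibrium point, and $x=u$.

The distribution $\nu_x$ is proportional to $\nu\exp\sum_k\chi_k\ell_k\log(1+x_k/\ell_k)$. Expanding to second order gives
\[ G(x,\vartheta^*)=\nabla\psi(x)+O(|x|^3),\qquad\psi(x)=\frac16\,\E_\nu\langle\chi,x\rangle^3-\sum_k\frac{x_k^3}{6\ell_k}. \]
The Hessian of $\psi$ at $(0,1)$ is $(\E_\nu\chi_i\chi_j\chi_2)_{i,j}-\operatorname{diag}(0,1/\ell_2)$. By~\eqref{eq:moments}, it is positive definite for large $A$. Fix such an $A$. Let $\Theta$ be given by Proposition~\ref{prop:red} and $J$ by Proposition~\ref{prop:hopf}.

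\emph{Step 3: the perturbation.} Given load vectors $\rho^1,\rho^2$ close to $\rho$, and rates $\mu_1,\mu_2$ close to the above ones, let $\bar y=(\nu_{\rho^1},\nu_{\rho^2})$ and
\[ \lambda_k^s=(\mu_k+\gamma_k)\rho_k^s-\gamma_km_k(\bar y). \]
These rates $\vartheta$ are close to $\vartheta^*$, and $\bar y$ is an equilibrium point for them. At $\bar x=x(\bar y)$, one has $G=0$ and
\[ \frac{\partial G_k}{\partial x_j}=\frac{\ell_j}{\ell_k(\mu_j+1)}\sum_sp_s\frac{\Cov_{\nu_{\rho^s}}(n_k,n_j)}{\rho_j^s}-1_{\{j=k\}}\qquad(j,k\in\{1,2\}). \]

Take $\rho_1^s=\rho_1/(1+\eps\sigma_s)$ and $\rho_2^s=\rho_2$. By Step~1 and the implicit function theorem, for small $\eps,\alpha_0,\alpha_1$ one can choose $\rho_3^s$, smoothly in these parameters, so that $\Cov_{\nu_{\rho^s}}(n_1,n_2)=\alpha_0+\sigma_s\alpha_1$. By~\eqref{eq:sigma}, the sums over $s$ in the two off-diagonal entries are then
\[ \alpha_0/\rho_2\qquad\text{and}\qquad(\alpha_0+\eps\alpha_1)/\rho_1 . \]
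Fix a small $\eps>0$. For $\alpha_0=\alpha_1=0$, a change of order $O(\eps)$ in $\mu_1,\mu_2$ makes $D_xG(\bar x)=0$. At this point, the map $(\mu_1,\mu_2,\alpha_0,\alpha_1)\mapsto D_xG(\bar x)$ has a block triangular, invertible differential. So for all small $\delta>0$, nearby parameters give $D_xG(\bar x)=\delta\,\Theta J$.

Let $\eps\to0$, with $\delta\to0$ fast enough. Then $\vartheta\to\vartheta^*$ and $\bar x\to0$. By Taylor's formula and Proposition~\ref{prop:red}(iii),
\[ \delta^{-2}f(\bar x+\delta\xi,\vartheta)\longrightarrow J\xi+\Theta^{-1}\nabla\psi(\xi) \]
in $C^1$ on compact sets. For small $\eps$, the equation $\dot u=f(u,\vartheta)$ thus has a hyperbolic attracting periodic orbit close to $0$. Its image by $h$ is a periodic orbit of~\eqref{eq:ode} in $\OO$.

In the coordinates $(u,w)$, the monodromy matrix of this orbit is block triangular, since $\{w=0\}$ is invariant. By Proposition~\ref{prop:red}(ii), the multipliers of the $w$ block have modulus less than $1$. The orbit is therefore hyperbolic and attracting in $\Y$, and it persists when $\gamma_3$ is given a small positive value.
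\end{proof}

\begin{remark}
Unlike Theorem~\ref{thm:main}, this last result is local. It is not claimed that the three-class network has no other attractor, nor that its invariant distributions concentrate on the periodic orbit.
\end{remark}

\end{document}
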